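# Worst-Case Opinion Disagreement on Noisy Preferential Attachment Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opinion disagreement in the noisy DeGroot model has been observed to stay bounded on Barabási–Albert (BA) networks, and this has been attributed to their scale-free structure. However, the BA rule prescribes only the probability that each old node is among the $m$ targets of a new node. We determine how much noise resistance the rule itself provides. Over all processes that start from the complete graph on $2m+1$ nodes, $m\ge2$, and obey the rule exactly, the worst expected disagreement on $N$ nodes is $\Theta(1+\log^2N/m)$. Suppose in addition that every pair of nodes is selected with at least $\eta$ times the product of their individual probabilities, where $\eta\le1/6$. Then the worst case is $\Theta(1+\log^2\min\{N,1/\eta\}/m)$. For linear preferential attachment with fixed $m$ and exponent $2<\gamma<3$, the worst case without a pair condition is $\Theta(N^{(3-\gamma)/(\gamma-1)})$.

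## I. Introduction

People in a social network revise their opinions under the influence of their neighbors and of random outside events. The DeGroot model [2] with additive noise [3] is a basic description of this process. Its opinions never settle, and their weighted steady-state variance around the current average is called the opinion disagreement $\delta$. A network resists noise if $\delta$ stays bounded as it grows.

Xu, Sun, Zhu, Zhang, and Zhang [1] computed $\delta$ on many scale-free networks. For BA networks [5] they report that $\delta$ approaches a constant depending only on $m$. They explain this heuristically by the presence of hubs and short paths.

In the model as stated in [1] and [5], a new node links to $m$ distinct old nodes, each included with probability proportional to its degree. This fixes the expected degree distribution and, as we show, forces a diameter of $O(\log N)$. It leaves the joint law of the $m$ targets open. If hubs and short paths explain the observation, then every choice of joint law should give bounded disagreement.

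We find the exact order of the worst choice. Throughout, $m\ge2$ and the initial graph is $K_{2m+1}$. Our contributions are the following.

(i) For each $m$, we construct a process that obeys the BA rule exactly and has $\delta=\Omega(\log^2N)$ almost surely (Theorem VI.3).

(ii) Call a process $\eta$-bridging if any two nodes are targeted together with at least $\eta$ times the product of their individual probabilities. For $0\le\eta\le1/6$, we prove that over $\eta$-bridging BA processes
$$\sup\mathbb E\,\delta=\Theta\Big(1+\frac{\log^2\min\{N,1/\eta\}}{m}\Big),$$
with absolute constants (Theorems V.6 and VI.5). In particular, the BA rule alone guarantees bounded expected disagreement if and only if $m=\Omega(\log^2N)$.

(iii) For fixed $m$ and linear preferential attachment with exponent $\gamma>2$, we prove that the worst expected disagreement has order
$$F_\gamma(N)=\begin{cases}\log N,&\gamma>3,\\ \log^2N,&\gamma=3,\\ N^{(3-\gamma)/(\gamma-1)},&2<\gamma<3\end{cases}$$
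(Theorems V.3 and VI.4). Thus a heavier degree tail gives a weaker guarantee.

## II. Related Work

Jadbabaie and Olshevsky [4] expressed $\delta$ through hitting times and found its order on many deterministic graphs. Their two-star graph already shows that a small diameter does not bound $\delta$. For the related index of network coherence, Yi, Zhang, and Patterson [8] reported bounded values on BA networks, whereas the deterministic scale-free Koch network has logarithmic coherence [9]. The evidence on BA networks in [1] and [8] is numerical.

The ambiguity of the BA rule was pointed out by Bollobás and Riordan [6], who showed that it permits widely different numbers of triangles. The idea of varying the joint law is theirs. Stamatelatos and Efraimidis [7] designed exact implementations of the rule and asked what the pair inclusion probabilities should be. Contribution (ii) quantifies what a lower bound on these probabilities guarantees about disagreement.

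When edges are drawn one at a time, Mihail, Papadimitriou, and Saberi [10] proved that the graph has constant conductance. The graphs considered here may have bounded cuts between parts of linear size, so we cannot use expansion. Our proofs build on the classical method of random paths and the Nash-Williams cutset bound [11].

## III. Preliminaries

In this section we relate disagreement to flows and cuts.

### A. Graph and Matrix Notation

Let $G$ be a connected non-bipartite simple graph on $[N]=\{1,\dots,N\}$. It has degrees $d_i$, total degree $d_{\rm sum}$, Laplacian $L$, transition matrix $P$, and stationary distribution $\pi_i=d_i/d_{\rm sum}$. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$ be the eigenvalues of the normalized adjacency matrix, with orthonormal eigenvectors $\psi_k$.

In the noisy DeGroot model, the opinion vector is multiplied by $P$ at each step and receives independent centered noise of unit variance. By [1, Sec. IV],
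$$\delta=\sum_i\pi_i\sum_{k\ge2}\frac{\psi_{ki}^2}{1-\lambda_k^2}.\tag{1}$$
The normalized Laplacian $\mathcal L$ of any connected graph satisfies [1, Sec. VI]
$$\mathcal L^\dagger_{ii}=d_i(e_i-\pi)^\top L^\dagger(e_i-\pi).\tag{2}$$

We write $\langle X\rangle_p=(\mathbb E|X|^p)^{1/p}$. Constants $c,C$ and those implicit in $\lesssim$ and $\gtrsim$ depend only on $\gamma$ and $p$, unless $m$ is declared fixed.

### B. Flows and Cuts

The double cover $\hat G$ has nodes $(i,0)$ and $(i,1)$, with $(i,0)$ adjacent to $(j,1)$ whenever $i$ is adjacent to $j$. For a vector $\mu$ on $[N]$, let $\mu^0,\mu^1$ be its copies on the two layers, and put $\hat\mu=(\mu^0+\mu^1)/2$.

For a zero-sum vector $b$ on $\hat G$, define $\|b\|^2=b^\top L(\hat G)^\dagger b$. This is a Hilbert norm, invariant under exchanging the layers. By Thomson's principle [11], $\|b\|^2$ is the least energy (sum of squared edge flows) of a flow with divergence $b$. In particular, it does not increase when the graph grows.

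The uniform flow between the layers gives
$$\|\pi^0-\hat\pi\|^2\le1/d_{\rm sum}.\tag{3}$$

The normalized Laplacian of $\hat G$ has eigenvalues $1\mp\lambda_k$ and eigenvectors $(\psi_k,\pm\psi_k)/\sqrt2$. The diagonal entry of its pseudoinverse at $(i,0)$ is therefore the inner sum in (1) plus $\pi_i/4$. Applying (2) to $\hat G$ gives
$$\delta\le\sum_i\pi_id_ir_i,\qquad r_i:=\|e_i^0-\hat\pi\|^2.\tag{4}$$

**Lemma III.1.** Consider a family of node sets of $G$, each of $\pi$-mass at most $1/2$. Suppose their edge boundaries are pairwise disjoint and have at most $J$ edges each. If node $i$ lies in $\ell_i$ of the sets, then
$$\delta\ge\frac1{8Jd_{\rm sum}}\sum_id_i^2\ell_i.$$

**Proof.** Since $1-\lambda^2\le2(1-\lambda)$, we have $\delta\ge\frac12\sum_i\pi_i\mathcal L_{ii}^\dagger$. Let $f$ be the sum of the indicators of the sets containing $i$. Then $f^\top(e_i-\pi)\ge\ell_i/2$ and $f^\top Lf\le J\ell_i$. By (2) and Cauchy–Schwarz, $\mathcal L^\dagger_{ii}\ge d_i\ell_i/(4J)$. ∎

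## IV. Preferential Attachment Processes

In this section we define the processes and derive the properties they all share.

### A. The Model

Fix $m\ge2$ and $\gamma>2$. Put $a=\gamma-3$, $\beta=1/(\gamma-1)$, and $t_0=2m+1$. The *weight* of node $i$ is $w_i=d_i+am$. Since $d_i\ge m$, weights and degrees are comparable.

**Definition IV.1.** A *$\gamma$-process* starts from the seed $G_{t_0}=K_{2m+1}$. It forms $G_{t+1}$ by joining node $t+1$ to a random set $S_{t+1}\subseteq[t]$ of $m$ *targets*, where
$$\mathbb P(i\in S_{t+1}\mid\mathcal F_t)=p_i(t):=\beta w_i(t)/t$$
and $\mathcal F_t$ is the history. A *BA process* is a $3$-process, so that $p_i=m\pi_i$. A process is *$\eta$-bridging* if, for all $t$ and $i\ne j$,
$$\mathbb P(i,j\in S_{t+1}\mid\mathcal F_t)\ge\eta\,p_i(t)p_j(t).$$

Every process is $0$-bridging, and we read $1/0=\infty$. At time $t$ the total degree is $2mt$ and the total weight is $mt/\beta$. As $d_i<t$, we have $p_i\le1$ and $\pi_i<1/(2m)$. By (1), $\delta\ge\sum_i\pi_i(1-\pi_i)\ge3/4$.

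Each degree $d_i(\cdot)$ is a Markov chain whose law is the same in all $\gamma$-processes. They therefore share one expected degree distribution, whose limit is the usual power law with exponent $\gamma$ [12].

We write $\omega(t)=p(t)/m$, $i'=\max\{i,t_0\}$, and $\|\cdot\|_t$ for the norm of $\hat G_t$. An omitted time is $N$. Let $\nu$ be the uniform distribution on $\hat G_{t_0}$.

### B. Two Samplers

Any numbers in $[0,1]$ with sum $m$ are the inclusion probabilities of a random $m$-set. To see this, lay intervals of these lengths end to end in order of birth. Select those containing one of $U,U+1,\dots,U+m-1$, where $U$ is uniform on $[0,1)$. This is *systematic sampling* [13].

**Lemma IV.2.** For $\gamma=3$ and any current graph, some sampler obeys the BA rule and is $1/6$-bridging.

**Proof.** Sampler A draws independently from $\pi$ until it has seen $m$ distinct nodes. The nodes already seen have mass below $1/2$, so its inclusion probabilities satisfy $p_i^A\le2p_i$. The first $m$ draws contain both $i$ and $j$ with probability at least
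$$m(m-1)\pi_i\pi_j(1-1/m)^{m-2}\ge p_ip_j/e.$$
Sampler B is systematic sampling with probabilities $2p_i-p_i^A\in[0,1]$. Choose between A and B with a fair coin. ∎

### C. Degrees and Backward Walks

Let $A^{(p)}=A(A+1)\cdots(A+p-1)$. The next estimate is standard for urns.

**Lemma IV.3.** Suppose $A_t>0$, and for $s\ge t\ge1$ the increment $A_{s+1}-A_s$ lies in $[0,1]$ and has conditional mean $\alpha A_s/s$, where $0<\alpha\le1$. Then
$$\mathbb E[A_N^{(p)}\mid\mathcal F_t]\le A_t^{(p)}\prod_{s=t}^{N-1}(1+p\alpha/s)\lesssim A_t^{(p)}(N/t)^{p\alpha}.$$

**Proof.** By convexity, $(A+y)^{(p)}\le A^{(p)}(1+py/A)$ for $y\in[0,1]$. Take expectations and iterate. ∎

Applying this to $w_i$ gives
$$\langle d_i\rangle_p\lesssim m(N/i')^\beta,\qquad\langle\pi_id_i\rangle_p\lesssim\frac mN(N/i')^{2\beta}.\tag{5}$$

For $t\ge t_0$, the *backward walk to $[t]$* moves from a node $j>t$ to a uniform element of $S_j$ and stops in $[t]$. Let $\tau_j^t$ be its mean length from $j$, given the graph. Put $H_N=1+\max_{j\le N}\tau_j^{t_0}$.

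**Lemma IV.4.** We have $\mathbb E\sum_j\omega_j(N)2^{\tau_j^t}\le N/t$. Consequently $\langle H_N\rangle_p\lesssim\log N$, and $H_N=O(\log N)$ almost surely.

**Proof.** Put $y_j=2^{\tau_j^t}$ and $W_s=\sum_jw_j(s)y_j$. By convexity, $y_{s+1}\le\frac2m\sum_{u\in S_{s+1}}y_u$. Hence
$$W_{s+1}-W_s\le(3+2a)\sum_{u\in S_{s+1}}y_u,$$
and the right side has conditional mean at most $2W_s/s$. Thus $\mathbb EW_N\le(N/t)^2W_t$. Dividing by the total weight proves the first claim.

Since $\omega_j\ge(1-\beta)/N$, we get $\mathbb E2^{H_N}\lesssim N^2$. Markov's inequality and Borel–Cantelli give the rest. ∎

The diameter is at most $2H_N$, so every $\gamma$-process produces a small world.

## V. Upper Bounds for Opinion Disagreement

In this section we bound the quantities $r_i$ by constructing flows.

### A. Arbitrary Processes

For a distribution $\mu$ on $\hat G$, let $q(\mu)$ be the sum of its squared entries. The following deterministic lemma shows that each backward step costs only $O(m^{-2})$, however the target sets overlap.

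**Lemma V.1.** Lift the backward walk to $[t]$ to $\hat G$ and start it from $\mu$. If it has mean length $\tau$ and final distribution $\mu'$, then
$$m\|\mu-\mu'\|^2+q(\mu')\le q(\mu)+2\tau/m.$$

**Proof.** Process the nodes of $\hat G$ born after time $t$ from youngest to oldest. A node holding mass $y$ sends $y/m$ to each of its $m$ targets. The resulting flow has energy $\sum y^2/m$, and $\sum y=\tau$.

Before such a move, the targets hold total mass at most $1-y$. The move therefore increases $q$ by at most
$$-y^2+\frac{2y(1-y)}m+\frac{y^2}m\le-y^2+\frac{2y}m.$$
Summing over all moves proves the lemma. ∎

The smallest positive Laplacian eigenvalue of $\hat G_{t_0}$ is $2m-1$. So $\|\mu'-\nu\|^2\le q(\mu')/m$ when $t=t_0$. Every distribution $\mu$ on $\hat G_s$ thus satisfies
$$\|\mu-\nu\|_s^2\le2q(\mu)/m+4H_s/m^2.\tag{6}$$

Next we control the movement of the stationary distribution.

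**Lemma V.2.** For $t_0\le t\le N$,
$$\big\langle\|\hat\omega(N)-\hat\omega(t)\|^2\big\rangle_2\lesssim\frac{\log t}t,\qquad\big\langle\|\hat\pi(N)-\nu\|^2\big\rangle_2\lesssim1.$$

**Proof.** Let $\sigma_{s+1}$ be uniform on $S_{s+1}$. Put $\xi_s=\hat\sigma_{s+1}-\hat\omega(s)$ and $\zeta_s=\hat e_{s+1}-\hat\sigma_{s+1}$. Counting weights and degrees gives
$$\hat\omega(s+1)-\hat\omega(s)=\frac{\xi_s+(1-\beta)\zeta_s}{s+1},$$
$$N(\hat\pi(N)-\nu)=\sum_{s=t_0}^{N-1}\big(\hat\omega(s)-\nu+\xi_s+\zeta_s/2\big).$$

Let $c_s$ be deterministic coefficients. The $\zeta_s$ can be routed on disjoint edges, so $\|\sum c_s\zeta_s\|^2\le\sum c_s^2$.

The $\xi_s$ are martingale differences, and $\langle\|\xi_s\|_s^2\rangle_2\lesssim\log s$ by (6). For fixed $M$ and centered $\xi$ in a Hilbert space, expansion gives
$$\mathbb E\|M+\xi\|^4\le\|M\|^4+8\|M\|^2\,\mathbb E\|\xi\|^2+3\,\mathbb E\|\xi\|^4.$$
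Apply this given $\mathcal F_s$ in the norm $\|\cdot\|_s$, and use that the norms decrease with time. By Cauchy–Schwarz, adding $c_s\xi_s$ to the partial sum $M$ raises $\langle\|M\|^2\rangle_2$ by at most $4c_s^2\langle\|\xi_s\|_s^2\rangle_2$. Hence $\langle\|\sum c_s\xi_s\|^2\rangle_2\lesssim\sum c_s^2\log s$.

The two identities now give the two claims in turn, since $\hat\omega(t_0)=\nu$. ∎

Let $z_i=\|e_i^0-\nu\|_{i'}$, which is determined when node $i$ is born. By monotonicity,
$$r_i\le2z_i^2+2\|\hat\pi-\nu\|^2.\tag{7}$$

**Theorem V.3.** Every BA process satisfies $\mathbb E\,\delta(G_N)\lesssim1+\log^2N/m$. For fixed $m$ and $\gamma>2$, we have $\mathbb E\,\delta(G_N)=O(F_\gamma(N))$ uniformly over all $\gamma$-processes.

**Proof.** Let $\mu_i$ be uniform on the neighbors of $(i,0)$. Then $\|e_i^0-\mu_i\|^2\le1/d_i=q(\mu_i)$. Also $q(\hat\pi)\le1/m$. Applying (6) to $\mu_i$ and $\hat\pi$ gives $r_i\lesssim1/d_i+H_N/m^2$. By (4), (5), and Cauchy–Schwarz,
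$$\mathbb E\,\delta\lesssim1+\frac{\log N}{mN}\sum_{i=1}^N(N/i)^{2\beta}.$$
This settles $\gamma\ge3$.

For $\gamma<3$, combining (6), (7), and Lemma V.2 gives $\langle r_i\rangle_2\lesssim\log i'$. Therefore $\mathbb E\,\delta\lesssim mN^{2\beta-1}\sum_ii^{-2\beta}\log i'$. The series converges, and $2\beta-1=(3-\gamma)/(\gamma-1)$. ∎

### B. Bridging Processes

Throughout this subsection we consider an $\eta$-bridging BA process with $0<\eta\le1$. Here $\omega=\pi$. We first obtain a bound independent of $N$, and then show that $r_v$ is very small for old nodes $v$. Put $Z_s=\sum_u\pi_u(s)z_u^4$.

**Lemma V.4.** The quantities $\mathbb EZ_s$, $\mathbb Ez_v^4$, and $\mathbb Er_v^2$ are all $O(\eta^{-4})$.

**Proof.** Condition on $\mathcal F_s$ and use the norm $\|\cdot\|_s$. Put $\theta_u=e_u^1-\nu$, so $\|\theta_u\|\le z_u$. The mean of $\theta_u$ under $\pi(s)$ has norm $\chi=\|\pi(s)^1-\nu\|$. Unconditionally, $\mathbb E\chi^4\lesssim1$ by (3) and Lemma V.2.

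Let $U,V$ be independent uniform elements of $S_{s+1}$. Their joint law has marginals $\pi(s)$ and dominates $\eta\,\pi(s)\otimes\pi(s)$, also on the diagonal. It is thus a mixture of the product law, with weight $\eta$, and another coupling.

Under any coupling, $\mathbb E\|(\theta_U+\theta_V)/2\|^4\le Z_s$ by convexity. Independent, identically distributed centered vectors satisfy $\mathbb E\|\xi+\xi'\|^4\le8\mathbb E\|\xi\|^4$. Under the product law the bound therefore improves to
$$\big(\chi+2^{-1/4}(Z_s^{1/4}+\chi)\big)^4\le\tfrac34Z_s+C\chi^4.$$
By Jensen's inequality, $\mathbb E\|\sigma_{s+1}^1-\nu\|^4\le(1-\eta/4)Z_s+C\chi^4$.

We have $z_{s+1}\le1+\|\sigma_{s+1}^1-\nu\|$ and $(1+y)^4\le(1+\eta/8)y^4+C\eta^{-3}$. Removing the conditioning gives
$$\mathbb Ez_{s+1}^4\le(1-\eta/8)\mathbb EZ_s+C\eta^{-3}.$$
Since $(s+1)\pi(s+1)=s\pi(s)+(\sigma_{s+1}+e_{s+1})/2$, it follows that
$$(s+1)\mathbb EZ_{s+1}\le(s+1-\eta/16)\mathbb EZ_s+C\eta^{-3}.$$
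Seed nodes have $z_v\le1$, so induction proves the first two bounds. The third follows from (7) and Lemma V.2. ∎

**Lemma V.5.** If $N\ge2t_0$ and $v\le\lceil N/2\rceil$, then $\langle r_v\rangle_{3/2}\lesssim\eta^{-3}(v'/N)^{1/12}$.

**Proof.** Put $t=\lceil N/2\rceil$ and condition on $\mathcal F_t$. Let $\alpha=\eta md_v(t)/(4N)$ and $\kappa=\alpha(N-t)\ge\eta md_v(t)/12$. For $t\le s<N$ and $j\in[t]\setminus\{v\}$, define
$$y_{sj}=\frac{\alpha\,\pi_j(t)\,\mathbf 1\{v,j\in S_{s+1}\}}{\mathbb P(v,j\in S_{s+1}\mid\mathcal F_s)},\qquad b=\frac1\kappa\sum_{s,j}y_{sj}(e_v^0-e_j^0).$$
Since $p_v(s)\ge d_v(t)/(2N)$ and $p_j(s)\ge m\pi_j(t)/2$, bridging gives $y_{sj}\le1$. For each $s$, at most $m-1$ of the $y_{sj}$ are nonzero. Moreover, $\mathbb Eb=e_v^0-\pi(t)^0$.

Route the term $(s,j)$ of $b$ through the node $(s+1,1)$. Different values of $s$ use disjoint edges, so
$$\mathbb E\|b\|_N^2\le\frac m{\kappa^2}\,\mathbb E\sum_{s,j}y_{sj}\le\frac m\kappa.$$
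The centered contributions of different $s$ are orthogonal in the fixed norm $\|\cdot\|_t$. By Cauchy–Schwarz within each $s$,
$$\mathbb E\|b-\mathbb Eb\|_t^2\le\frac m\kappa\sum_j\pi_j(t)\|e_v^0-e_j^0\|_t^2\le\frac{2m}\kappa\big(z_v^2+Z_t^{1/2}\big).$$
Together these give
$$\mathbb E\big[\|e_v^0-\pi(t)^0\|_N^2\mid\mathcal F_t\big]\lesssim\frac{1+z_v^2+Z_t^{1/2}}{\eta\,d_v(t)}.$$

One step multiplies the expectation of $1/(d_v(s)-1)$ by exactly $1-1/(2s)$. Hence $\mathbb Ed_v(t)^{-2}\le(v'/t)^{1/2}$. By Cauchy–Schwarz and Lemma V.4, the last display has expectation $O(\eta^{-3}(v'/N)^{1/4})$. By (3) and Lemma V.2, the same bound holds for $\mathbb Er_v$.

Finally, apply $\langle r_v\rangle_{3/2}\le\langle r_v\rangle_1^{1/3}\langle r_v\rangle_2^{2/3}$ and Lemma V.4. ∎

**Theorem V.6.** For $m\ge2$, $N\ge t_0$, and $0\le\eta\le1$, every $\eta$-bridging BA process satisfies
$$\mathbb E\,\delta(G_N)\lesssim1+\frac{\log^2\min\{N,1/\eta\}}m.$$

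**Proof.** By Theorem V.3 we may assume $\eta>0$. Put $x=m/\eta$. As $\log^2m\lesssim m$, it suffices to prove $\mathbb E\,\delta\lesssim1+\log^2x/m$. Theorem V.3 gives this when $N\le x^{327}$. Otherwise let $t_1=\lceil N/x^{36}\rceil$ and $t_2=\lceil N/x^{324}\rceil\ge t_0$. We split the sum (4) at $t_1$.

*Old nodes.* By Hölder's inequality, (5), and Lemma V.5,
$$\mathbb E\sum_{v\le t_1}\pi_vd_vr_v\lesssim\sum_{v\le t_1}\frac m{v'}\eta^{-3}(v'/N)^{1/12}\lesssim x^3(t_1/N)^{1/12}\lesssim1.$$

*Young nodes.* Consider the backward walk to $[t_2]$. Write $\tau_j=\tau_j^{t_2}$, and let $h_j(v)$ be the probability that the walk from $j$ stops at $v$. Put $g_j=\sum_vh_j(v)r_v$. Lemma V.1 applied to $\mu_i$, together with convexity of the squared norm, gives
$$r_i\lesssim\frac1{d_i}+\frac{(P\tau)_i}{m^2}+(Pg)_i\le\frac1{d_i}+\frac\Lambda{m^2}+(Pf)_i,$$
where $\Lambda=2\log_2(N/t_2)$ and $f_j=(\tau_j-\Lambda)_++g_j$.

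By (5), $\mathbb E\sum_{i>t_1}\pi_id_i\lesssim m\log x$. The first two terms therefore contribute $O(1+\log^2x/m)$.

*Remainder.* By Hölder, Jensen, and $\pi^\top P=\pi^\top$, the last term contributes at most
$$\Big(\mathbb E\sum_{i>t_1}\pi_id_i^4\Big)^{1/4}\Big(\mathbb E\sum_j\pi_jf_j^{4/3}\Big)^{3/4}.\tag{8}$$
By (5), the first factor is $O(m(N/t_1)^{5/8})=O(x^{24})$. For the second, Lemma IV.4 gives
$$\mathbb E\sum_j\pi_j(\tau_j-\Lambda)_+^{4/3}\lesssim\mathbb E\sum_j\pi_j2^{\tau_j-\Lambda}\le t_2/N.$$

For $v\le t_2$, let $\phi_s(v)=\sum_j\pi_j(s)h_j(v)$. The sequence $s\phi_s(v)$ starts at $d_v(t_2)/(2m)\ge1/2$. Its increments are $h_{s+1}(v)\in[0,1]$, with conditional mean $\phi_s(v)$. Lemma IV.3 and (5) give $\langle\phi_N(v)\rangle_9\lesssim(vt_2)^{-1/2}$. Hence
$$\mathbb E\sum_j\pi_jg_j^{4/3}\le\sum_{v\le t_2}\langle\phi_N(v)\rangle_9\,\langle r_v\rangle_{3/2}^{4/3}\lesssim\eta^{-4}(t_2/N)^{1/9}.$$
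The second factor in (8) is thus $O(x^3(t_2/N)^{1/12})=O(x^{-24})$. So (8) is bounded, which completes the proof. ∎

## VI. Networks with Large Opinion Disagreement

In this section we construct processes that attain the upper bounds. They grow nested communities without changing any node's attachment probability.

### A. The Community Process

Let $k=\lceil(3+a)/(1+a)\rceil\ge2$ and $B=k^2m$. For the BA rule, $k=3$ and $B=9m$. The process maintains a partition of the nodes into *communities*, arranged in a rooted tree. When it starts, all existing nodes form the root community.

1. **Arrival.** Choose a community $\mathcal C$ with probability proportional to its weight $w(\mathcal C)$. Select $m$ targets in $\mathcal C$ by systematic sampling, with probabilities $mw_i/w(\mathcal C)$. The new node joins $\mathcal C$.
2. **Secession.** Arrivals to each community are counted in batches of $B$. When a batch is complete, its $km$ oldest members of degree at most $3m$ leave and found a child community.

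A *clan* is the union of a non-root community and all its descendants. It is a *top clan* if that community is a child of the root. The *depth* $\ell_i$ is the number of clans containing $i$.

For $\gamma=3$ we also allow *global arrivals*, in which the targets are chosen by Lemma IV.2. Every top clan containing a target is then merged into the root, and the new node counts as an arrival to the root.

**Lemma VI.1.** The construction is well defined and obeys the rule of Definition IV.1. The edge boundaries of the clans are pairwise disjoint, and each has at most $3km^2$ edges.

**Proof.** Define the *slack* of $\mathcal C$ as $w(\mathcal C)-m\max_{i\in\mathcal C}w_i$. If all slacks are nonnegative, the sampling is possible and each node $i$ is selected with probability $p_i$. Initially the slack is nonnegative because $p_i\le1$.

An arrival raises the slack by at least $(2+a)m-m=(1+a)m$. Merging in a community with nonnegative slack does not lower it.

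The members of a batch receive at most $Bm$ links during that batch. So at least $B/2\ge km$ of them have degree at most $3m$. The founders have weights in $[(1+a)m,(3+a)m]$, and the choice of $k$ makes their slack nonnegative. Their departure costs the parent at most $k(3+a)m^2$. This is no more than the $(1+a)mB$ gained during the batch.

Edges are created only inside communities, and a node can secede only at the end of its own batch. Hence every edge between communities joins a founder to its parent community and existed at the founding. The boundary of a clan therefore consists of at most $km\cdot3m$ edges to its parent. ∎

### B. Growth of a Clan

Fix a top clan, and define its *clock* $s$ by writing its weight as $ms/\beta$. The clock starts at some $s_0\in[(1-\beta)km,(1+\beta)km]$ and increases by one at each arrival to the clan. Given such an arrival, the clan changes by a rule that depends only on its own state. Node $i$ is then a target with probability $\beta w_i/s$.

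We call the resulting Markov chain, indexed by $s$, the *internal chain*. With sums over the clan, define
$$Y_s=\frac\beta{ms}\sum_iw_i\ell_i,\qquad T_s=\sum_iw_i(w_i+1)\ell_i.$$
Lemmas III.1 and VI.1 give
$$\delta(G_N)\gtrsim\frac1{m^3N}\sum T,\tag{9}$$
where the sum runs over the top clans of $\pi$-mass at most $1/2$.

**Lemma VI.2.** From any founding state, the internal chain satisfies $\mathbb ET_s\gtrsim m^2s\,F_\gamma(s/s_0)$ for $s\ge2s_0$.

**Proof.** Let $\ell^*$ be the depth of the community receiving the next arrival. Its conditional mean is $Y_s$. The arrival changes $Y$ by $(\ell^*-Y_s)/(s+1)$, which has mean zero.

After $r$ secessions the clan has $r+1$ communities, so it has received fewer than $(2r+1)B$ arrivals. Thus the $r$th secession occurs by clock $s_0+2rB$. It raises $Y$ by at least $(1-\beta)km/(s_0+2rB)\gtrsim1/r$. Since $Y_{s_0}=1$, we get $\mathbb EY_s\gtrsim1+\log(s/s_0)$.

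Secessions only increase $T$. An arrival increases it in conditional mean by $2\beta T_s/s+w_*(w_*+1)Y_s$, where $w_*=(1+a)m$. Iterating,
$$\mathbb ET_s\gtrsim m^2\int_{s_0}^s(s/u)^{2\beta}\big(1+\log(u/s_0)\big)\,du\gtrsim m^2s\,F_\gamma(s/s_0).\qquad∎$$

### C. Lower Bounds

Call the community process *pure* if it starts at time $t_0$ and has no global arrivals. In the pure process, the clock of a top clan increases at time $t$ with probability $s/t$. Given the founding state, it is therefore a Pólya urn independent of the internal chain. In particular, $s/t$ converges almost surely to a Beta-distributed limit in $(0,1)$ [14].

**Theorem VI.3.** For fixed $m\ge2$ and $\gamma=3$, the pure community process is a BA process with
$$\liminf_{N\to\infty}\delta(G_N)/\log^2N>0\quad\text{almost surely}.$$

**Proof.** The root receives an arrival at time $t$ with probability at least $c/t$, so two top clans eventually exist. Their clocks grow linearly in $N$. At every later time, at least one of them has mass at most $1/2$. By (9), it suffices to show that each has $T_s=\Omega(s\log^2s)$.

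The depth changes by at most one along an edge, and the seed has depth zero. Hence $\max_i\ell_i\le H_N=O(\log s)$ almost surely. We use the fact that a square-integrable martingale converges almost surely on the event that its conditional variances have a finite sum [14].

The arrival increments of $Y$ are $O(\log s/s)$, so their sum converges. The secessions then give $Y_s\ge c\log s-O(1)$.

An arrival increases $T$ by
$$\Delta=\ell^*\Big(m(m+1)+2\sum_{i\text{ a target}}(d_i+1)\Big).$$
It changes $T_s/s$ by $(\Delta-T_s/s)/(s+1)$. This has conditional mean $m(m+1)Y_s/(s+1)$ and conditional variance $O(s^{-3}\log^2s\sum_id_i^3)$.

Lemma IV.3, applied to the internal chain, gives $\mathbb E\sum_id_i^3=O(s^{3/2})$. So the variances are almost surely summable. Therefore
$$T_s/s\ge\sum_{u<s}Y_u/(u+1)-O(1)=\Omega(\log^2s).\qquad∎$$

**Theorem VI.4.** For fixed $m\ge2$ and $\gamma>2$, the pure community process has $\mathbb E\,\delta(G_N)=\Theta(F_\gamma(N))$.

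**Proof.** For large $N$, the clock of the first top clan lies in $[N/8,N/4]$ with probability bounded away from zero. On this event its mass is at most $(s+3km/2)/N\le1/2$. Given the founding state, the event is independent of the internal chain. Lemma VI.2 and (9) give the lower bound, and Theorem V.3 gives the upper bound. ∎

**Theorem VI.5.** For every $m\ge2$, $N\ge t_0$, and $0\le\eta\le1/6$, there is an $\eta$-bridging BA process, which may depend on $N$, with
$$\mathbb E\,\delta(G_N)\gtrsim1+\frac{\log^2\min\{N,1/\eta\}}m.$$

**Proof.** Put $x=\min\{N,1/\eta\}^{1/4}$, and let $C_0$ be a large absolute constant. If $x\le C_0m$, the right side is bounded, so Lemma IV.2 and $\delta\ge3/4$ suffice. Assume $x>C_0m$.

*The process.* Use the sampler of Lemma IV.2 until time $N_0=\lceil N/x\rceil\ge x^3$. Then start the community process, making each arrival global with probability $\rho=6\eta\le6x^{-4}$. This process is $\eta$-bridging.

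Until time $2N_0$, the root holds at least half of the weight. The expected number of top clans founded by then is therefore at least $N_0/(2B)-1\gtrsim N_0/m$. Fix one such clan and condition on the history up to its founding time $t_*$. Here $3m/2\le s_0\le9m/2$.

*Decoupling.* At time $t$, the clan receives an ordinary arrival with probability $(1-\rho)s/t$. It is merged into the root with probability at most $\rho\min\{1,ms/t\}$.

Using an auxiliary coin on global arrivals, *mark* the clan with exactly this last probability, in such a way that merging implies marking. The transition probabilities of the clock and marks now depend only on $s$ and $t$. We may therefore generate them independently of the internal chain and continue them artificially after the first mark. Until that mark, they describe the actual clan.

*The clock.* Let $s_N$ be the clock at time $N$. We have $x/4\le N/t_*\le x$ and $x^\rho\le2$. Thus
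$$\mathbb Es_N=s_0\prod_{t=t_*}^{N-1}\Big(1+\frac{1-\rho}t\Big)\in[s_0x/8,\ s_0x].$$
By Lemma IV.3, $\mathbb Es_N^2\le(1+1/s_0)(\mathbb Es_N)^2\le\frac43(\mathbb Es_N)^2$. The Paley–Zygmund inequality gives $\mathbb P(s_N\ge s_0x/16)\ge3/16$.

The probability of any mark by time $N$ is at most $\rho ms_0N/t_*\le27m^2/x^3$. The probability that $s_N>N/2$ is at most $9mx/N$. Both are small when $C_0$ is large.

*Conclusion.* With probability at least $1/8$, the clan is unmarked, has clock at least $s_0x/16$, and has mass $s_N/N\le1/2$. By independence and Lemma VI.2, its expected contribution to the sum in (9) is $\Omega(m^3x\log^2x)$. Summing over the clans,
$$\mathbb E\,\delta\gtrsim\frac1{m^3N}\cdot\frac{N_0}m\cdot m^3x\log^2x\ge\frac{\log^2x}m.\qquad∎$$

### D. Result Analysis

Lemma III.1 shows why hubs can be harmful: a node behind a narrow cut contributes in proportion to the square of its degree. In the BA example, one factor $\log N$ comes from the number of nested cuts. The other comes from the second moment of the degrees, which grows polynomially when $\gamma<3$.

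The example also limits the sampling algorithm of [1]. In the pure BA process, the first top clan has a bounded boundary and limiting mass in $(0,1)$, so $1-\lambda_2=O(1/N)$ almost surely. For fixed accuracy, the walk length prescribed in [1] is then $\Omega(N)$, and the algorithm is not sublinear.

Our results do not contradict the simulations in [1], which concern one implementation of the rule. Theorem V.6 proves bounded expected disagreement for every exact implementation with a fixed $\eta>0$. It does not assert convergence, and it does not cover implementations that satisfy the rule only approximately.

## VII. Conclusions

We determined the order of the worst expected opinion disagreement over exact preferential attachment processes grown from $K_{2m+1}$. The BA rule alone keeps it bounded only when each new node brings $\Omega(\log^2N)$ links. With fixed $m$ and $2<\gamma<3$, it can grow polynomially even though the network is scale-free and has diameter $O(\log N)$. For BA processes, a constant bridging parameter restores boundedness for every $m\ge2$, and we found the sharp dependence on that parameter.
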